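\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathscr{T}}
\newcommand{\bn}{\bar n}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{\mathbf{#1}}

\title{\LARGE\bf Attack-Resilient Estimation with an Uncalibrated Support Prior:\\ Polynomial-Time Pruning and a Matching LWE Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support priors have been proposed as a way to estimate the state of a cyber-physical system when more than half of its measurement nodes are attacked. This paper determines how much resilience such a prior provides. We assume that, given the attack, the nodes are labeled independently, each correctly with probability \emph{at least} $p>1/2$. The actual accuracies are unknown and may depend on the attack. Consider any linear system with $n$ states and $N$ nodes, $k$ of them compromised, that is $(ck+O(n^3\log N))$-sparse observable. For every $c>p/(2p-1)$, a polynomial-time pruning method recovers the state exactly from noiseless data with high probability, and it is stable under bounded noise. If learning with errors (LWE) is sub-exponentially hard, no polynomial-time observer does this for any $c<p/(2p-1)$. With unlimited computation the critical constant is $2p/(3p-1)$. For highly redundant systems the tolerable attack fraction is therefore $2-1/p$ in polynomial time, under LWE, and $(3p-1)/(2p)$ otherwise. Both lower bounds allow compromised nodes to report true values. If all of them must lie, $2-1/p$ remains the threshold for statistical query algorithms, unconditionally.
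\end{abstract}

\section*{NOTATION}
Vectors are bold lower-case letters and sets of nodes are script letters. We write $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For a multi-index $\omega$, $\vv u^\omega$ is the corresponding monomial and $|\omega|$ is its degree. $\mathscr B(1,p)$ is the Bernoulli law. Residues modulo an odd prime $Q$ are identified with the integers in $(-Q/2,Q/2)$. Polynomial time refers to the bit length of rational input data, with $p$ a fixed rational number.

\section{INTRODUCTION}
A cyber-physical system acts on state estimates formed from networked sensors, and a false data injection attack steers these estimates by altering some of the readings. Without side information, resilient estimation has two known limits. First, correcting $k$ compromised nodes requires $2k$-sparse observability, so fewer than half of the nodes may be attacked \cite{fawzi,shoukry}. Second, reconstruction is NP-hard in general \cite{mao}. Efficient observers therefore rely on extra structure, such as the restricted isometry property (RIP) \cite{candes} or eigenvalue observability \cite{mao}. A recent survey is \cite{survey}.

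A \emph{support prior} is a guess of the attacked set, supplied by a localization algorithm. Building on \cite{anubi}, Zheng and Anubi \cite{zheng} model its labels as independently correct with known probabilities $p_i$. They prune the nodes labeled safe to a set that is free of attacks with probability $\eta$, and pass this set to a weighted $\ell_1$ observer. Their rule requires $\prod p_i\ge\eta$ over the retained nodes. At a common accuracy $p<1$ it keeps at most $\ln\eta/\ln p$ nodes, however large the network is, and the error bound still needs RIP. This leaves open the question behind the method: what attack percentage can an efficient observer tolerate with a prior of accuracy $p$?

We answer this question for \emph{uncalibrated} priors, for which $p$ is only a lower bound. This is a natural requirement, since the attacker influences how easy each injection is to spot. Measure redundancy by the constant $c$ in $ck$-sparse observability, up to an additive term $O(n^3\log N)$. The results are as follows.
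\begin{enumerate}
\item For every linear system, any $c>p/(2p-1)$ suffices in polynomial time. On noiseless data the pruned set contains no falsified measurement and observes the state (Theorem~\ref{thm:main}).
\item Under a sub-exponential LWE assumption, no $c<p/(2p-1)$ suffices in polynomial time (Theorem~\ref{thm:lwe}).
\item With unlimited computation, the critical constant is $2p/(3p-1)$ for every system (Theorem~\ref{thm:info}).
\item If every compromised node must lie and there is no noise, exhaustive search needs only $c=1$. Statistical query algorithms, which include ours, still need $p/(2p-1)$ (Theorem~\ref{thm:sq}).
\end{enumerate}
When $N\gg n^3\log N$ and any small fraction of the nodes observes the state, the tolerable attack fraction is $1/c$; see Table~\ref{tab}. In particular, under LWE, a polynomial-time observer can exceed $50\%$ on all such systems exactly when $p>2/3$. The positive results cover the prior model of \cite{zheng}. The lower bounds use the lack of calibration and do not apply when the accuracies are known exactly.

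\begin{table}[t]
\centering
\caption{Attack thresholds for highly redundant systems}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Accuracy bound $p$ & $0.6$ & $2/3$ & $0.8$ & $0.9$\\
\hline
Polynomial time (LWE) & $33.3\%$ & $50\%$ & $75\%$ & $88.9\%$\\
Unlimited time & $66.7\%$ & $75\%$ & $87.5\%$ & $94.4\%$\\
\hline
\end{tabular}
\end{table}

The closest earlier work is in learning theory, where label errors of this kind are called Massart noise \cite{massart}. Efficient halfspace learners reach the noise bound \cite{dgt}, and there is statistical query \cite{dk,nt} and cryptographic \cite{dkmr} evidence against reaching the optimal error. Our threshold is a counterpart of that phenomenon. A classifier with small error would not be enough here, because the proof of Theorem~\ref{thm:lwe} shows that any constant fraction of remaining attacks can be hard to correct. Exact regression without a prior is tractable when the corrupted rows lie in a \emph{random} set of density below $1/2$ \cite{dpt}. Our attacked set is arbitrary and may be a majority.

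Several tools are borrowed. The pruning recursion is a signed version of Tyler's iteration \cite{tyler}, whose normalization also underlies \cite{hm,dpt}. Offsetting the labels by the noise bound follows \cite{dgt}, and the determinant potential is familiar from ellipsoid and rescaling methods \cite{dv}. The lower bounds linearize a polynomial of a hidden linear form, as in \cite{ag,daniely,dk,dkmr,tiegel}, and use the lossiness argument of \cite{mp}. What they add is a construction in which the safe equations hold exactly and every small fraction of the rows determines the state.

Section~\ref{sec:model} sets up the dynamical, threat and prior models. Section~\ref{sec:design} develops the pruning method and the observer. Section~\ref{sec:limits} proves the limits, and Section~\ref{sec:conc} concludes.

\section{MODEL DEVELOPMENT}\label{sec:model}
\subsection{Dynamical Model}
The plant $\vv x_{t+1}=A\vv x_t$ has outputs $C\vv x_t$, which are recorded over $T$ steps. Let $\vv x^\star\in\mathbb R^n$ be the state at the start of the window. Partition the rows of $C,CA,\dots,CA^{T-1}$ into $N\ge2$ blocks $H_i$, called \emph{nodes}. The data are
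\begin{equation}
\vv y_i=H_i\vv x^\star+\vv e_i+\boldsymbol\nu_i,\qquad i\in[N],
\end{equation}
where $\vv e_i$ is the attack and $\boldsymbol\nu_i$ is noise. A node may be the whole record of one sensor, as in \cite{fawzi}. It may also be a single sample, which allows a time-varying attack support as in \cite{zheng}.

\begin{definition}[Sparse observability \cite{shoukry}]
The system is $s$-sparse observable if, for every $\vv v\ne\vv0$, more than $s$ nodes have $H_i\vv v\neq\vv0$.
\end{definition}

Thus any $s$ nodes can be removed without losing observability. Throughout, put
\[
\bn=n+1,\quad Z_i=[\,H_i\ \ {-\vv y_i}\,],\quad \vv w=(\vv x^\star,1),
\]
so that $Z_i\vv w=-(\vv e_i+\boldsymbol\nu_i)$.

\subsection{Threat Model}
\begin{assumption}\label{as:threat}
The attacker knows the system, the state and the noise. It chooses a set $\T$ of at most $k$ compromised nodes and arbitrary $\vv e_i$ for $i\in\T$. The other nodes are \emph{safe} and have $\vv e_i=\vv0$.
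\end{assumption}
A compromised node with $\vv e_i=\vv0$ is called \emph{silent}. Section~\ref{sec:sq} treats the case in which silent nodes are forbidden.

\subsection{Prior Model}
As in \cite{zheng}, let $\vv q_i=0$ for $i\in\T$ and $\vv q_i=1$ otherwise. The prior is an estimate $\hat{\vv q}\in\{0,1\}^N$ of $\vv q$.

\begin{assumption}\label{as:prior}
Given the system, the state, the noise, $\T$ and the attack, the labels $\hat{\vv q}_i$ are independent, and $\textsf{Pr}\{\hat{\vv q}_i=\vv q_i\}\ge p_i$ for known numbers $p_i>1/2$.
\end{assumption}

The attacker may thus set each accuracy anywhere in $[p_i,1]$, but it does not see the realized labels. Assumptions \ref{as:threat} and \ref{as:prior} are in force throughout.

Let $\mathscr C$ be the family of all sets
\[
\{i:\tr(Z_i^\top Z_iX)>b\},\qquad X=X^\top,\ b\in\mathbb R .
\]
It depends on the measurements and not on the prior. Fix a reliability $\eta\in(0,1)$ and a margin $0<\eps<\min_ip_i-1/2$, and let
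\[
\Lambda=\left\lceil\frac1{8\eps}\Big(\bn^2\ln(N+1)+\ln\frac2{1-\eta}\Big)\right\rceil .
\]

\begin{definition}[Typical prior]
The prior is typical for $\T$ if every $\mathscr S\in\mathscr C$ satisfies
\begin{align}
\sum_{i\in\mathscr S\cap\T}\big(\hat{\vv q}_i-(1-p_i)-\eps\big)&\le\Lambda,\label{eq:typ1}\\
\sum_{i\in\mathscr S\setminus\T}\big(p_i-\eps-\hat{\vv q}_i\big)&\le\Lambda.\label{eq:typ2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:typ}
With probability at least $\eta$, the prior is typical for $\T$.
\end{lemma}
\begin{proof}
In both sums the summand is $\xi_i=\mathbf 1\{\hat{\vv q}_i\ne\vv q_i\}-(1-p_i)-\eps$. These variables are independent, have mean at most $-\eps$, and range over intervals of length one. Hoeffding's lemma gives $\mathbb E e^{8\eps\xi_i}\le1$. Hence a fixed sum exceeds $\Lambda$ with probability at most $e^{-8\eps\Lambda}$.

The sets in $\mathscr C$ are cut out by halfspaces in dimension $\bn(\bn+1)/2$, so their VC dimension is at most $\bn^2$. Sauer's lemma gives $|\mathscr C|\le(N+1)^{\bn^2}$, and a union bound finishes the proof.
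\end{proof}

\section{RESILIENT OBSERVER DESIGN}\label{sec:design}
The observer maintains an ellipsoid that contains $\vv w$. Nodes labeled safe add information to it, and nodes labeled attacked subtract information. The subtraction offsets the attacked nodes that the prior has missed.

\subsection{Prior Pruning}
Let $R\ge\|\vv w\|$, and let $\sigma>0$ bound $\|\boldsymbol\nu_i\|$ on the safe nodes. For $M\succ0$ define
\begin{gather*}
G_i=\sigma^{-2}Z_i^\top Z_i,\qquad \gamma_i=\tr(G_iM^{-1}),\\
\theta_i=\hat{\vv q}_i-(1-p_i)-\eps,\qquad
S(M)=\frac1N\sum_{i=1}^N\frac{\theta_i\,G_i}{1+\gamma_i}.
\end{gather*}
Note that $|\theta_i|\le1$. Choose $\lambda\in(0,1/\bn]$ and put $\kappa=\lambda\bn/8$.

\medskip\noindent\textbf{Algorithm 1.} Start from $M=R^{-2}I$.
\begin{enumerate}
\item Compute any symmetric $\tilde S$ with
\begin{equation}\label{eq:tol}
-\tfrac\lambda4M\preceq\tilde S-S(M)\preceq\tfrac\lambda4M .
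\end{equation}
\item If $\tr(M^{-1}\tilde S)>2\lambda\bn$, replace $M$ by
\[
M^+=(1-\kappa\lambda)M+\kappa\tilde S
\]
and return to step 1.
\item Otherwise, output the pruned set $\mathscr P=\{i:\gamma_i\le1/\eps\}$ and the minimizer $\hat{\vv x}$ of $(\vv x,1)^\top M(\vv x,1)$.
\end{enumerate}
One may take $\tilde S=S(M)$. The slack in \eqref{eq:tol} accounts for finite precision.

\begin{lemma}\label{lem:stop}
Let $\bar G=\frac1N\sum_iG_i$. Every update satisfies $M^+\succeq\frac34M$, and the number of updates is at most
\[
\frac{16}{\lambda^2\bn}\ln\Big(1+\frac{2R^2\|\bar G\|}{\lambda}\Big).
\]
\end{lemma}
\begin{proof}
Put $\Delta=M^{-1/2}\tilde SM^{-1/2}-\lambda I$, so that $M^+=M^{1/2}(I+\kappa\Delta)M^{1/2}$. At an update, $\tr\Delta>\lambda\bn$. The matrix $M^{-1/2}G_iM^{-1/2}$ is positive semidefinite with trace $\gamma_i$. Therefore
\[
\|\Delta\|_F\le1+\tfrac54\lambda\sqrt{\bn}\le2,\qquad\|\kappa\Delta\|\le\tfrac14 ,
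\]
which proves the first claim. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,
\[
\ln\det M^+-\ln\det M\ge\kappa\lambda\bn-4\kappa^2=\frac{(\lambda\bn)^2}{16}.
\]
On the other hand, $M^+\preceq(1-\frac34\kappa\lambda)M+\kappa\bar G$. By induction, $\|M\|\le R^{-2}+2\|\bar G\|/\lambda$. So the total growth of $\ln\det M$ is at most $\bn\ln(1+2R^2\|\bar G\|/\lambda)$.
\end{proof}

\begin{theorem}\label{thm:prune}
Suppose that $4\Lambda/N\le\lambda\le1/\bn$ and the prior is typical for $\T$. Then every $i\in\mathscr P$ satisfies
\begin{equation}\label{eq:prec}
\max\big\{\|\vv e_i+\boldsymbol\nu_i\|,\ \|H_i(\hat{\vv x}-\vv x^\star)\|\big\}\le\sigma\sqrt{\frac2{\lambda\eps}} ,
\end{equation}
and the discarded safe nodes satisfy
\begin{equation}\label{eq:recall}
\sum_{i\notin\T\cup\mathscr P}\!\frac{2p_i-1-2\eps}{1+\eps}\le\sum_{i\in\T}(1-p_i+\eps)+3\lambda\bn N .
\end{equation}
\end{theorem}
\begin{proof}
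The largest eigenvalue of $M^{-1/2}G_iM^{-1/2}$ is at most its trace, so
\begin{equation}\label{eq:lev}
G_i\preceq\gamma_iM .
\end{equation}
We first show that $V=\vv w^\top M\vv w$ never exceeds $2/\lambda$. Initially $V\le1$. Let $f_i=\vv w^\top G_i\vv w/(1+\gamma_i)$, which lies in $[0,V]$ by \eqref{eq:lev}. Its level sets
\[
\{i:f_i>b\}=\{i:\tr(G_i(\vv w\vv w^\top-bM^{-1}))>b\}
\]
belong to $\mathscr C$, however $M$ depends on the prior. Thus \eqref{eq:typ1} gives
\[
\sum_{i\in\T}\theta_if_i=\int_0^V\sum_{i\in\T:\,f_i>b}\theta_i\;db\le\Lambda V .
\]
Safe nodes have $\theta_if_i\le1$. It follows that $\vv w^\top S(M)\vv w\le1+\lambda V/4$, and by \eqref{eq:tol},
\[
\vv w^\top M^+\vv w\le(1-\kappa\lambda/2)V+\kappa .
\]
This preserves $V\le2/\lambda$.

Now let $M$ be the final matrix and put $\hat{\vv w}=(\hat{\vv x},1)$. By optimality, $\hat{\vv w}$ is $M$-orthogonal to $\vv w-\hat{\vv w}$. Hence $(\vv w-\hat{\vv w})^\top M(\vv w-\hat{\vv w})\le V$. Applying \eqref{eq:lev} to $\vv w$ and to $\vv w-\hat{\vv w}$, with $\gamma_i\le1/\eps$, proves \eqref{eq:prec}.

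For \eqref{eq:recall}, put $u_i=\gamma_i/(1+\gamma_i)\in[0,1)$. The stopping rule and \eqref{eq:tol} give
\[
\sum_i\theta_iu_i=N\tr(M^{-1}S(M))\le\tfrac94\lambda\bn N .
\]
For $i\in\T$ we have $\theta_iu_i\ge-(1-p_i+\eps)$. The level sets of $u_i$ are also in $\mathscr C$, so integrating \eqref{eq:typ2} yields
\[
\sum_{i\notin\T}\theta_iu_i\ge\sum_{i\notin\T}(2p_i-1-2\eps)u_i-\Lambda .
\]
The summands on the right are nonnegative, and $u_i>1/(1+\eps)$ outside $\mathscr P$. Combining these estimates with $\Lambda\le\lambda N/4$ proves \eqref{eq:recall}.
\end{proof}

\subsection{Observer with Pruned Prior}
From now on $p_i=p\in(1/2,1)$ for all $i$.

\begin{theorem}\label{thm:main}
Fix $c>p/(2p-1)$ and $\eta\in(0,1)$. There are constants $\eps$ and $C_0$ such that, for every $s$-sparse observable system with
\[
s\ge ck+C_0n^3\ln N ,
\]
the following hold with probability at least $\eta$.
\begin{enumerate}
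\item[(a)] Algorithm 1 with $\lambda=4\Lambda/N$ discards at most $s$ nodes, and
\[
\|\hat{\vv x}-\vv x^\star\|\le\sigma\sqrt N/\underline\sigma .
\]
Here $\underline\sigma^2>0$ is the least eigenvalue of $|\mathscr S|^{-1}\sum_{i\in\mathscr S}H_i^\top H_i$ over all $\mathscr S$ with $|\mathscr S|\ge N-s$.
\item[(b)] For noiseless rational data, $R$ and $\sigma$ can be chosen from the input length so that $\vv e_i=\vv0$ for all $i\in\mathscr P$, and $\vv x^\star$ is found exactly in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $1+\frac{1-p}{2p-1}=\frac p{2p-1}$, we can fix a rational $\eps\in(0,p-\frac12)$ with
\[
1+\frac{(1+\eps)(1-p+\eps)}{2p-1-2\eps}\le c .
\]
Choose $C_0$ so that $C_0n^3\ln N\ge12(1+\eps)\Lambda\bn/(2p-1-2\eps)$. Sparse observability implies $s<N$, and hence $\lambda\le1/\bn$.

Assume the event of Lemma~\ref{lem:typ}. By \eqref{eq:recall}, at most $s$ nodes lie outside $\mathscr P$, even if all of $\T$ is discarded. Also $\lambda\eps\ge\bn^2\ln(N+1)/(2N)\ge2/N$. Averaging the square of \eqref{eq:prec} over $\mathscr P$ gives (a).

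For (b), the safe equations have the unique solution $\vv x^\star$. By Cramer's rule there is an explicit $b$, polynomial in the input length, such that $\|\vv w\|\le2^b$ and every nonzero $\vv e_i$ has norm at least $2^{-b}$. Take $R=2^b$ and $\sigma=2^{-b}/N$. Then \eqref{eq:prec} forces $\vv e_i=\vv0$ on $\mathscr P$. The equations in $\mathscr P$ have full column rank, and solving them returns $\vv x^\star$.

Lemma~\ref{lem:stop} bounds the number of updates by a polynomial. After $j$ updates, $M\succeq(3/4)^jR^{-2}I$. Rounding the next matrix to a dyadic grid of mesh at most $\kappa\lambda(3/4)^jR^{-2}/(4\bn)$ therefore amounts to a choice of $\tilde S$ allowed by \eqref{eq:tol}. Together with the bound on $\|M\|$, this keeps all bit lengths polynomial.
\end{proof}

\begin{remark}\label{rem:fast}
The algorithm does not use $k$. Part (b) gives the perfect precision sought in \cite{zheng}, measured against the support of the attack vector, while retaining $N-s$ nodes. When $N\ge4\Lambda\bn/\eps$, one may instead take $\lambda=\eps/\bn$. This discards $O(\eps N)$ more nodes. It reduces the bound in \eqref{eq:prec} to $\sigma\sqrt{2\bn}/\eps$, and the number of updates to $16\bn/\eps^2$ times a logarithm.
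\end{remark}

\section{LIMITS OF RESILIENCE}\label{sec:limits}
All data in this section are noiseless. We begin with the way in which silent nodes can erase a prior. Put $\alpha_0=(1-p)/p$.

\begin{lemma}\label{lem:mask}
Fix the measurements and the state. Let $\mathscr I=\{i:\vv y_i\ne H_i\vv x^\star\}$ and $\mathscr U\supseteq\mathscr I$. Form $\T$ from $\mathscr U$ by deleting each node of $\mathscr U\setminus\mathscr I$ independently with probability $\alpha_0$. There is a prior satisfying Assumption~\ref{as:prior} whose labels, averaged over $\T$, are independent $\mathscr B(1,1-p)$ on $\mathscr U$ and equal to $1$ elsewhere.
\end{lemma}
\begin{proof}
Use accuracy $p$ on $\mathscr I$ and on $\mathscr U\setminus\T$, and accuracy $1$ on all other nodes. A node of $\mathscr I$ is labeled $1$ with probability $1-p$. A node of $\mathscr U\setminus\mathscr I$ is labeled $1$ with probability $\alpha_0p=1-p$.
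\end{proof}

\subsection{Observers with Unlimited Computation}
\begin{theorem}\label{thm:info}
Fix $c>0$ and $\eta\in(0,1)$. There is a constant $C_1$ for which the following hold.
\begin{enumerate}
\item[(a)] If $c>2p/(3p-1)$ and the system is $(ck+C_1n^2\ln N)$-sparse observable, an exhaustive search that knows $k$ returns $\vv x^\star$ with probability at least $\eta$. If silent nodes are forbidden, this holds with $c=1$.
\item[(b)] If $c<2p/(3p-1)$ and the system is not $ck$-sparse observable, every observer fails with probability at least $1/2-O(1/k)$ for some state, attack and prior.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Call $(\vv x,\T)$ an \emph{explanation} if $|\T|\le k$, $H_i\vv x=\vv y_i$ outside $\T$, and the prior is typical for $\T$. The search returns any explanation. By Lemma~\ref{lem:typ}, the truth is one with probability at least $\eta$.

Suppose that $(\vv x,\T)$ and $(\vv x',\T')$ are explanations with $\vv x\ne\vv x'$. Let $\mathscr I\subseteq\T$ and $\mathscr I'\subseteq\T'$ be the nodes that contradict $\vv x$ and $\vv x'$. The set $\mathscr U=\mathscr I\cup\mathscr I'$ contains every node with $H_i(\vv x-\vv x')\ne\vv0$. By symmetry we may assume that $\mathscr J=\mathscr I'\setminus\mathscr I$ has at most $|\mathscr U|/2$ nodes. For large $b$,
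\[
\mathscr J=\{i:\|Z_i(\vv x',1)\|^2>b\|Z_i(\vv x,1)\|^2\}\in\mathscr C .
\]
Apply \eqref{eq:typ2} for $\T$ and \eqref{eq:typ1} for $\T'\supseteq\mathscr J$ to obtain
\begin{equation}\label{eq:two}
(p-\eps)|\mathscr J\setminus\T|\le(1-p+\eps)|\mathscr J|+2\Lambda .
\end{equation}
Since $|\mathscr U|\le k+|\mathscr J\setminus\T|$, it follows that
\[
\Big(1-\frac{1-p+\eps}{2(p-\eps)}\Big)|\mathscr U|\le k+4\Lambda .
\]
The factor on the left is at least $1/2$ and tends to $(3p-1)/(2p)$ as $\eps\to0$. For small $\eps$ we get $|\mathscr U|\le ck+8\Lambda$, which contradicts sparse observability.

If silent nodes are forbidden, search only over explanations with $\T=\mathscr I$. Then $\mathscr J\setminus\T=\mathscr J$, and \eqref{eq:two} gives $|\mathscr U|\le k+2\Lambda/(2p-1-2\eps)$.

(b) Take $\vv v\ne\vv0$ for which $\mathscr U=\{i:H_i\vv v\ne\vv0\}$ has at most $ck$ nodes. Set $\vv y_i=H_i\vv v$ on $\lfloor|\mathscr U|/2\rfloor$ of them, and $\vv y_i=\vv0$ on all other nodes. Apply Lemma~\ref{lem:mask} once with $\vv x^\star=\vv0$ and once with $\vv x^\star=\vv v$. The observer's input has the same law in both cases, so it errs with probability at least $1/2$ in one of them. In each case $|\T|$ has variance at most $ck$ and mean at most $(1-\alpha_0/2)ck+1$. As $(1-\alpha_0/2)c<1$, Chebyshev's inequality gives $\textsf{Pr}\{|\T|>k\}=O(1/k)$.
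\end{proof}

\subsection{Polynomial-Time Observers}
We use LWE \cite{regev} with polynomial modulus, in its equivalent knapsack form \cite{mm}.

\begin{assumption}\label{as:lwe}
Let $Q$ be the least prime above $d^{600}$. Let $F_0\in\mathbb Z_Q^{d\times2d}$ be uniform, and let $\boldsymbol\xi\in\mathbb Z^{2d}$ have independent discrete Gaussian entries of width $d$. No randomized algorithm with running time $2^{O(d^{2/3})}$ distinguishes $(F_0,F_0\boldsymbol\xi\bmod Q)$ from a uniform pair with advantage $\Omega(1/d)$.
\end{assumption}

The known algorithms for this problem take time exponential in $d$. Assumptions of the same type are used in \cite{dkmr,tiegel}. The exponents have not been optimized.

\begin{theorem}\label{thm:lwe}
Fix $\beta\in(2-1/p,1)$, $\zeta\in(0,1)$ and an integer $a\ge2$. Consider the instances with integer data and $N=n^a$ scalar nodes that are $(1-\zeta)N$-sparse observable and have $|\T|\le\beta N$. Under Assumption~\ref{as:lwe}, no randomized polynomial-time observer achieves $\|\hat{\vv x}-\vv x^\star\|<1/2$ with probability at least $1/2$ on all of them.
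\end{theorem}

Given $c<p/(2p-1)$, choose $\beta$ and $\zeta$ with $c\beta<1-\zeta$, and take $a=4$. With $k=\beta N$ and $n$ large, these instances are $(ck+C_0n^3\ln N)$-sparse observable for any fixed $C_0$. So the constant in Theorem~\ref{thm:main} cannot be lowered.

The proof needs a construction. Let $d\to\infty$ and put
\[
r=72d,\quad B=\lceil d^{1/8}\rceil,\quad J=\big\lceil B\sqrt{r/\zeta}\,\big\rceil,
\]
and $D=2J+2=O(d^{5/8})$. Define
\[
\phi_0(t)=\prod_{|j|\le J}(t-jQ),\qquad\phi(t)=(t-t_0)\phi_0(t),
\]
where $t_0>Q^2$ is the least integer such that
\begin{equation}\label{eq:der}
\phi^{(l)}(t)\ne0\quad\text{for }1\le l\le D,\ t\in\mathbb Z,\ |t|\le Q^2 .
\end{equation}
To see that $t_0$ exists, write $\phi^{(l)}=(t-t_0)\phi_0^{(l)}+l\phi_0^{(l-1)}$. By Rolle's theorem $\phi_0^{(l-1)}$ has no multiple root, so each pair $(l,t)$ excludes at most one $t_0$. In particular, $t_0$ can be found in time polynomial in $d$.

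A \emph{secret} $\vv s\in[B]^r$ defines the state $\vv x(\vv s)=(\vv s^\omega)_{1\le|\omega|\le D}$. Its dimension is
\[
n_0\le(r+1)^D=2^{O(d^{5/8}\log d)} .
\]
A \emph{pair} $(\vv g,b)\in\mathbb Z_Q^r\times\mathbb Z_Q$ defines a node $(\vv h,y)$ through the polynomial identity
\[
\phi(\vv g^\top\vv u+b)=\sum_{1\le|\omega|\le D}\vv h_\omega\vv u^\omega-y
\]
over the integers. The entries of the node have $O(D\log d)$ bits. With $t=\vv g^\top\vv s+b$, we have $|t|\le(rB+1)Q/2\le Q^2$ and
\[
\vv h^\top\vv x(\vv s)-y=\phi(t).
\]
Call the pair \emph{valid} if this residual is zero, that is, if $Q$ divides $t$ and $|t|\le JQ$.

\begin{lemma}\label{lem:lift}
Fix a secret $\vv s$, and let $d$ be large.
\begin{enumerate}
\item[(a)] If the entries of $\vv g$ are uniform and pairwise independent, and $Q$ always divides $t$, then the pair is valid with probability at least $1-\zeta/12$.
\item[(b)] For $\vv v\ne\vv0$, $\vv h^\top\vv v$ is a nonconstant polynomial in $(\vv g,b)$ of degree at most $D$. For each real $z$ there is a nonzero polynomial $\Pi$ of degree at most $d^2$ such that $\Pi(\vv g)=0$ whenever $Q$ divides $t$ and $\vv h^\top\vv v=z$.
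\end{enumerate}
\end{lemma}
\begin{proof}
(a) An invalid pair has $|t|\ge(J+1)Q$, and so $|\vv g^\top\vv s|>JQ$. Since $\mathbb E(\vv g^\top\vv s)^2\le Q^2B^2r/12$, Markov's inequality applies.

(b) Let $\mathcal L$ be the linear functional on polynomials in $\vv u$ of degree at most $D$ with $\mathcal L(1)=0$ and $\mathcal L(\vv u^\omega)=\vv v_\omega$. Taylor expansion of $\phi(t+\vv g^\top(\vv u-\vv s))$ gives
\[
\vv h^\top\vv v=\sum_{1\le|\omega|\le D}\frac{\phi^{(|\omega|)}(t)}{\omega!}\,\mathcal L\big((\vv u-\vv s)^\omega\big)\,\vv g^\omega=:\Pi_t(\vv g).
\]
The polynomials $(\vv u-\vv s)^\omega$, together with $1$, form a basis, and $\mathcal L\ne0$. By \eqref{eq:der}, $\Pi_t$ is nonconstant for every integer $|t|\le Q^2$. The case $t=0$ gives the first claim. For the second, multiply $\Pi_t-z$ over the at most $rB+2$ possible multiples $t$ of $Q$. The product has degree $O(d^{7/4})$.
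\end{proof}

\begin{lemma}\label{lem:rank}
Let $N\ge2n/\zeta$ independent rows satisfy $\textsf{Pr}\{\vv h^\top\vv v=0\}\le\rho\le1$ for every $\vv v\ne\vv0$. They are $(1-\zeta)N$-sparse observable with probability at least $1-3^N\rho^{\zeta N/2}$.
\end{lemma}
\begin{proof}
Otherwise some set of at least $\zeta N$ rows has rank below $n$. At least $\zeta N/2$ of its rows then lie in the span of their predecessors in the set, which is a proper subspace. For a fixed set and subset, successive conditioning bounds the probability by $\rho^{\zeta N/2}$. There are at most $3^N$ choices.
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lwe}:}
Decreasing $\zeta$ only strengthens the claim, so assume $\alpha_0(1-\zeta)>1-\beta$. Suppose that the observer exists.

\emph{Step 1: an inversion algorithm.} Let $F\in\mathbb Z_Q^{d\times r}$ and $\vv s\in[B]^r$ be uniform. Given $F$ and $F\vv s\bmod Q$, we try to find $\vv s$. Put $n=n_0$ and generate $N$ nodes from independent pairs
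\[
\vv g=F^\top\vv c,\qquad b=-\vv c^\top F\vv s\pmod Q,
\]
with $\vv c\in\mathbb Z_Q^d$ uniform. Then $Q$ divides $t$. Attach independent $\mathscr B(1,1-p)$ labels, run the observer with $T=1$, and round the degree-one coordinates of its output. This takes time $2^{O(d^{5/8}\log d)}$.

\emph{Step 2: properties of $F$.} With probability $1-o(1)$, any two columns of $F$ are linearly independent. The entries of $\vv g$ are then uniform and pairwise independent.

Next let $W=\lfloor Q/d^6\rfloor$. For $j\in[r]$, consider the box of integer vectors whose $j$th entry is in $(rW,(r+1)W]$ and whose other entries are in $[W]$. As $F$ varies, the $Q^{d-1}$ vectors $F^\top\vv c$ with $\vv c_1=1$ are uniform and pairwise independent. The number of them in the box has mean
\[
Q^{d-1}(W/Q)^r\ge d^{600(d-1)-504d}\ge d^d ,
\]
and its variance is at most its mean. So, with probability $1-o(1)$, the group $\Gamma=F^\top\mathbb Z_Q^d$ contains a vector $\vv b_j$ from each of the $r$ boxes. By diagonal dominance these vectors form a basis of $\mathbb R^r$, and $\|\vv b_j\|_1\le2rW$. Fix such an $F$ and any $\vv s$.

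\emph{Step 3: sparse observability.} Let $\Pi\ne0$ have degree at most $d^2$. Put $\vv g'=\vv g+\sum_jz_j\vv b_j$, with $z_j$ independent and uniform in $[d^3]$. For fixed $\vv g$, $\Pi(\vv g')$ is a nonzero polynomial in the $z_j$. By the Schwartz--Zippel lemma it vanishes with probability at most $1/d$.

The vector $\vv g$ is uniform on $\Gamma$, so $\vv g'\bmod Q$ has the same law as $\vv g$. Each entry of $\vv g$ is uniform, so reduction modulo $Q$ changes $\vv g'$ with probability at most $2r^2d^3W/Q=O(1/d)$. Hence $\textsf{Pr}\{\Pi(\vv g)=0\}=O(1/d)$. By Lemmas \ref{lem:lift}(b) and \ref{lem:rank}, the system is $(1-\zeta)N$-sparse observable with probability $1-o(1)$.

\emph{Step 4: the inversion succeeds.} Apply Lemma~\ref{lem:mask} with $\mathscr U=[N]$. The labels of Step 1 have the law of an admissible prior for a random set $\T$, which the algorithm never needs to know. By Lemma~\ref{lem:lift}(a), the nodes are safe independently with probability at least $\alpha_0(1-\zeta)>1-\beta$. So $|\T|\le\beta N$ with probability $1-o(1)$, and Step 1 returns $\vv s$ with probability at least $1/2-o(1)$.

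\emph{Step 5: a distinguisher.} Following \cite{mp}, replace $F$ by $F_0E$, where $E$ has $r$ independent columns distributed as $\boldsymbol\xi$. With probability $1-o(1)$, all entries of $E$ are at most $d^2$ in magnitude. Then $E\vv s$, and hence $F\vv s$, takes at most $(2d^2Br+1)^{2d}\le d^{8d}$ values. There are $B^r\ge d^{9d}$ secrets, so any algorithm now finds $\vv s$ with probability $o(1)$.

Given a matrix $F$, draw $\vv s$ and test whether Step 1, cut off at its time bound, recovers it.This distinguishes $F_0E$ from a uniform matrix with advantage at least $1/3$. A hybrid argument over the columns gives advantage $1/(3r)$ for one column, contrary to Assumption~\ref{as:lwe}. \hfill$\blacksquare$

\subsection{Attacks without Silent Nodes}\label{sec:sq}
If every compromised node must lie, Lemma~\ref{lem:mask} is unavailable. For sufficiently redundant systems, Theorem~\ref{thm:info}(a) then allows any attack fraction below one. The threshold $2-1/p$ nevertheless persists for the following class.

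\begin{definition}[Statistical query observer \cite{kearns}]
Such an observer sees the data only by choosing, adaptively, functions $\psi$ with values in $[-1,1]$. For each it receives an arbitrary number within a tolerance $\tau$ of $\frac1N\sum_i\psi(H_i,\vv y_i,\hat{\vv q}_i)$. Its computation is unrestricted.
\end{definition}

Algorithm 1 belongs to this class. The entries of $M^{-1/2}S(M)M^{-1/2}$ are averages of this form, and $\hat{\vv x}$ depends only on $M$. With $\lambda=\eps/\bn$ as in Remark~\ref{rem:fast}, tolerance $\eps/(4\bn^2)$ ensures \eqref{eq:tol}.

\begin{theorem}\label{thm:sq}
Fix $\beta,\zeta,a$ as in Theorem~\ref{thm:lwe}, and a statistical query observer that makes $n^{O(1)}$ queries of tolerance $\tau=N^{-1/3}$. For arbitrarily large $n$ there is an instance of the class in Theorem~\ref{thm:lwe}, with no silent nodes and entries of at most $n$ bits, on which admissible answers force $\|\hat{\vv x}-\vv x^\star\|\ge1/2$ with probability $1-o(1)$.
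\end{theorem}
\begin{proof}
Choose $\alpha\in(1-\beta,\alpha_0)$, then $p'\in(p,1)$ and an integer $L$ with $p'\alpha\le(1-p)(1-1/L)$. Decrease $\zeta$ so that $\alpha(1-L\zeta)>1-\beta$.

\emph{Construction.} Let $\mu_0$ be the uniform law on pairs. Let $\mu_{\vv s}$ equal $\mu_0$ with probability $\zeta/2$, and otherwise $\mu_0$ conditioned on $Q$ dividing $t$. By Lemma~\ref{lem:lift}(a), a pair from $\mu_{\vv s}$ is valid with probability at least $1-\zeta$. On valid pairs, $\mu_{\vv s}\ge Q\mu_0/2$.

Draw independent uniform secrets $\vv s_1,\dots,\vv s_L$, and let $\vv x^\star=(\vv x(\vv s_1),\dots,\vv x(\vv s_L))$, so that $n=Ln_0$. Put $K=1+\max|\phi(t)|$, over integers $|t|\le Q^2$. An $L$-tuple of pairs defines the node
\[
\vv h=(K\vv h_1,\dots,K^L\vv h_L),\qquad y=\sum_jK^jy_j .
\]
Its residual $\sum_jK^j\phi(t_j)$ is zero exactly when, for every $j$, pair $j$ is valid for $\vv s_j$. Let $\T$ be the set of nodes with nonzero residual.

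Let $\pi_1=\bigotimes_j\mu_{\vv s_j}$. To sample from $\pi_2$, draw a tuple from $\pi_1$ and a uniform $j\in[L]$. If all pairs other than the $j$th are valid, redraw pair $j$ from $\mu_0$. Thus
\begin{equation}\label{eq:pi}
\pi_2=\pi_1+\frac1L\sum_j(\mu_0-\mu_{\vv s_j})\otimes\bigotimes_{l\ne j}\mu_{\vv s_l}\big|_{\rm valid}.
\end{equation}
The nodes are independent. With probability $\alpha$, a node comes from $\pi_1$ and has a $\mathscr B(1,p')$ label. Otherwise it comes from $\pi_2$ and has label $0$.

\emph{Admissibility.} Given the secrets and tuples, the labels are independent. Each equals $1$ with probability
\[
\frac{p'\alpha\pi_1}{\alpha\pi_1+(1-\alpha)\pi_2},
\]
evaluated at its tuple. If all pairs are valid, \eqref{eq:pi} gives $\pi_2\le2\pi_1/Q$, so this ratio is at least $p$ for large $d$. If pair $j$ is invalid, only term $j$ of the sum in \eqref{eq:pi} can be nonzero. Then $\pi_2\ge(1-1/L)\pi_1$, and the ratio is at most $1-p$. Assumption~\ref{as:prior} therefore holds.

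A node is safe with probability at least $\alpha(1-L\zeta)$, so $|\T|\le\beta N$ with probability $1-o(1)$.

Now fix $\vv v\ne\vv0$ and a block $j$ in which it is nonzero. Under any product of the laws $\mu_0$ and $\mu_{\vv s_l}$, condition on the other pairs. Lemma~\ref{lem:lift}(b) and the Schwartz--Zippel lemma give $\textsf{Pr}\{\vv h^\top\vv v=0\}\le d^2/Q$. By \eqref{eq:pi}, the probability under $\pi_2$ is at most $2d^2/Q$. Lemma~\ref{lem:rank} then gives sparse observability with probability $1-o(1)$.

\emph{Queries.} We use the orthogonality argument of \cite{blum}. For distinct secrets, the functions $Q\,\mathbf 1\{Q\mid\vv g^\top\vv s+b\}-1$ are orthogonal in $L^2(\mu_0)$ and have squared norm below $Q$. For $|\psi|\le1$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\mathbb E_{\vv s}\Big(\int\psi\,d(\mu_{\vv s}-\mu_0)\Big)^2\le QB^{-r}.
\end{equation}
Let the \emph{reference law} be $\mu_0^{\otimes L}$ with an independent $\mathscr B(1,\alpha p')$ label. By telescoping and \eqref{eq:pi}, each of $\pi_1-\mu_0^{\otimes L}$ and $\pi_2-\mu_0^{\otimes L}$ is a combination of product measures, with coefficients of total magnitude at most $L+1$. Each product has one factor $\mu_{\vv s_j}-\mu_0$. Its other factors are sub-probability measures that do not depend on $\vv s_j$.

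Condition on the other secrets and apply \eqref{eq:bessel} to each product. The mean of a fixed query then differs from its reference mean by at most $(L+1)\sqrt{Qd^{-9d}}$ in root mean square over the secrets.

Fix the observer's coins and answer every query with its reference mean. The queries are then fixed in advance. Their number and $1/\tau$ are both $2^{o(d)}$. By Markov's inequality, all true means are within $\tau/2$ of the answers with probability $1-o(1)$. By Hoeffding's inequality, all empirical means are within $\tau/2$ of the true ones, except with probability $n^{O(1)}e^{-N^{1/3}/8}$.

With probability $1-o(1)$ the answers are therefore admissible. The output they produce does not depend on the secrets, so it is within $1/2$ of $\vv x^\star$ with probability at most $B^{-r}$. Averaging over the secrets and tuples yields a single instance.
\end{proof}

\section{CONCLUSION}\label{sec:conc}
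A support prior with independent errors and accuracy at least $p$ can be pruned to perfect precision in polynomial time on noiseless data, with no assumption on the system beyond sparse observability. Up to an additive $O(n^3\log N)$ term, any redundancy above $p/(2p-1)$ nodes per attack suffices. This constant is optimal under sub-exponential LWE, whereas unlimited computation lowers it to $2p/(3p-1)$. Two questions remain open here. One is the best additive term. The other is whether the bound for attacks without silent nodes, proved only for statistical queries, follows from a standard cryptographic assumption.

\end{document}
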